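\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem*{hyp}{Inductive hypothesis $H_k$}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\flow}{\widetilde{\theta}^{\alpha}}

\title{Incremental Learning in ReLU Networks on Orthogonal Data:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained from small weights often learn in discrete steps. \citet{town} established this for two-layer ReLU networks on orthonormal inputs: in the limit of vanishing initialization, gradient flow becomes a jump process that switches on one neuron at a time. Their proof follows the norms and directions of the neurons through five phases per jump. We give a short, self-contained proof of the full theorem. It rests on an explicit Lyapunov function, which shows that a fitted sample stays fitted by the same neuron, whatever happens on the other samples. Each plateau then reduces to a scalar linear equation and each jump to a logistic equation. No alignment estimate for small neurons is needed. We also deduce that the approximation after the last jump holds uniformly up to infinite time.
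\end{abstract}

\section{Introduction}

When gradient flow starts near the origin, its loss curve often resembles a staircase. The parameters wait near a saddle, move quickly to another one, and wait again. A rigorous account has to connect two time scales. The waiting times are set by neurons too small to affect the predictions, whereas each transition is a large movement that could disturb what has already been learned.

For two-layer ReLU networks on orthonormal data, \citet[Theorem~2]{town} gave such an account, identifying every saddle and every transition time. The main obstacle is that neurons share samples. A growing neuron is typically active on samples that older neurons have fitted, and one must rule out that it takes over a part of their labels. Their proof does so by coupling estimates on the old residuals with estimates on the direction of the new neuron. It uses five stopping times per jump and a hierarchy of small parameters, and it treats the first and last saddles separately.

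\paragraph{Contributions.}
We give a simpler proof of their theorem, which can be summarized as follows.

\begin{thm}[Informal; \citealp{town}]
Train a two-layer ReLU network on orthonormal inputs by gradient flow, from a non-degenerate balanced initialization of scale $\alpha$. On the time scale $\log(1/\alpha)$, the parameters tend, as $\alpha\to0$, to the piecewise constant process of Algorithm~\ref{alg}. Each jump of this process creates one non-zero neuron.
\end{thm}

The new ingredient is a function $\Phi$, comparable to the squared distance of the activations on the fitted samples from their limits, whose derivative is at most quadratic in $\Phi+\alpha^2$ (Lemma~\ref{lem:lock}). The bound requires no information on the size, direction or growth of the neurons outside these samples. Consequently, the fitted samples are under control during all later jumps \emph{before} those jumps are analyzed. What remains is one scalar equation for a plateau (Lemma~\ref{lem:slow}) and one for a jump (Lemma~\ref{lem:jump}). The proof uses elementary differential inequalities and the Arzel\`a--Ascoli theorem, and no result of \citet{town}.

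\subsection{Related work}

\paragraph{Incremental learning.}
\citet{saxe} reduced the dynamics of linear networks with aligned initialization to logistic equations. \citet{berthier} and \citet{pesme} determined the limiting jump process of diagonal linear networks, and \citet{mirror} extended this to mirror flows. \citet{kunin} proposed a general description for two-layer networks in terms of dormant and active neurons. \citet{yarotsky} analyze a diagonal tensor model, where the stability of already learned components is also a step of the proof.

Two of our tools come from \citet{berthier}. One is the extraction of a convergent subsequence of logarithmic sizes. The other is the use of a logarithmic Lyapunov term, classical for Lotka--Volterra systems \citep{goh}. Our contribution is to find a function of this kind for ReLU neurons with overlapping activation patterns, and to show that it is monotone up to a quadratic error.

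\paragraph{ReLU networks on orthogonal data.}
\citet{boursier} described the trajectory when, for each sign, some neuron is active on all samples with labels of that sign. \citet{dana} proved that a width logarithmic in the number of samples suffices for interpolation. The early separation of positive and negative labels (our Lemma~\ref{lem:sign}) appears in various forms in these papers and in \citet{town}. The limit process, the theorem, and the plan of an induction over saddles are due to \citet{town}. We know of no proof of their theorem other than the original one.

\section{Setting}

Given samples $(x_i,y_i)\in\R^d\times\R$ for $i\in[n]$, the network and its loss are
\[
h_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j^\top x),
\qquad
\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\bigl(h_\theta(x_i)-y_i\bigr)^2,
\]
where $\sigma(z)=\max(z,0)$ and $\theta=(a_j,w_j)_{j\in[m]}$. A gradient flow is a locally absolutely continuous curve with $\dot\theta(t)\in-\partial\mathcal L(\theta(t))$ for almost every $t\ge0$, where $\partial$ is the Clarke subdifferential. Norms are Euclidean. For $v\in\R^n$ and $S\subseteq[n]$, the vector $v|_S$ agrees with $v$ on $S$ and is zero elsewhere. We adopt the assumptions of \citet{town}.

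\begin{ass}\label{ass:data}
The inputs $x_1,\dots,x_n$ are orthonormal.
\end{ass}

\begin{ass}\label{ass:dead}
A pre-activation $w_j^\top x_i$ that equals zero at some time equals zero at all later times.
\end{ass}

\begin{ass}\label{ass:init}
The flow starts from $a_j(0)=\alpha s_j$ and $w_j(0)=\alpha u_j$, where $\alpha\in(0,1)$, and the signs $s_j\in\{\pm1\}$ and unit vectors $u_j$ do not depend on $\alpha$.
\end{ass}

\citet{town} draw $s_j$ and $u_j$ uniformly at random. We fix an arbitrary realization, and constants may depend on it and on the data. For each $\alpha$, we consider any gradient flow satisfying these assumptions.

\paragraph{Acceleration of time.}
Set $\flow(t)=\theta(t\log(1/\alpha))$ and $\lambda=\log(1/\alpha)/n$. From here on, $a_j$ and $w_j$ are the components of $\flow$, and dots denote derivatives in accelerated time, defined almost everywhere.

\paragraph{Neuron dynamics.}
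We work with the activations $z_j\in\R^n$ and the residual $r\in\R^n$, given by
\[
z_{ij}=\sigma(w_j^\top x_i),\qquad r=y-\sum_j a_jz_j .
\]
The sum and chain rules \citep[Section~2.3]{clarke} give $\dot a_j=\lambda\ip r{z_j}$ and $\dot w_j=\lambda a_j\sum_i g_{ij}r_ix_i$ with $g_{ij}\in\partial\sigma(w_j^\top x_i)$. By Assumptions~\ref{ass:data} and~\ref{ass:dead}, a non-positive pre-activation never moves. Hence an activation that vanishes remains zero, the vector $w_j-\sum_iz_{ij}x_i$ is constant, and
\begin{equation}\label{eq:flow}
\dot a_j=\lambda\ip r{z_j},\qquad \dot z_{ij}=\lambda a_jr_i\,\mathbf 1\{z_{ij}>0\}.
\end{equation}
These equations conserve $a_j^2-\|z_j\|^2$, which is the balancedness property of \citet{du}. Evaluating the two conserved quantities at time $0$ yields
\begin{equation}\label{eq:bal}
0\le a_j^2-\|z_j\|^2\le\alpha^2,\qquad \Bigl\|w_j-\sum_iz_{ij}x_i\Bigr\|\le\alpha .
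\end{equation}
They also give
\begin{equation}\label{eq:energy}
\frac{d}{dt}\frac{\|r\|^2}{2}=-\frac1\lambda\sum_j\bigl(\dot a_j^2+\|\dot z_j\|^2\bigr)=-\frac1\lambda\Bigl\|\frac{d\flow}{dt}\Bigr\|^2 .
\end{equation}
Thus $\|r\|\le R:=\|y\|+m$ and $|\dot a_j|\le\lambda R|a_j|$. In particular, $a_j$ keeps the sign $s_j$, and the \emph{exponent}
\[
\ell_j^\alpha(t)=\frac{\log|a_j(t)|}{\log(1/\alpha)}
\]
is $(R/n)$-Lipschitz, with $\ell_j^\alpha(0)=-1$.

\section{Limit process}

Let $S_j=\{i: u_j^\top x_i>0,\ s_jy_i>0\}$ be the set of samples available to neuron $j$. In the limit, the exponents run a race from $-1$ to $0$. The speed of a neuron is determined by its available samples that are still unfitted. The winner fits all of these, and the others continue at their new speeds. Algorithm~\ref{alg} restates Algorithm~1 of \citet{town} in this form.

\begin{algorithm}[ht]
\caption{The limit process of \citet{town}.}\label{alg}
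Start with $t_0=0$, unfitted neurons $N_U^{(0)}=[m]$, unfitted samples $S_U^{(0)}=[n]$, and $\ell_j^\circ(0)=-1$. For $k=0,1,\dots$:
\begin{enumerate}
\item For $j\in N_U^{(k)}$, put $D_j^{(k)}=\frac1n\sum_{i\in S_j\cap S_U^{(k)}}y_ix_i$ and extend $\ell_j^\circ$ by
\[
\ell_j^\circ(t)=\ell_j^\circ(t_k)+(t-t_k)\|D_j^{(k)}\|,
\]
up to the first time $t_{k+1}$ at which one of these functions vanishes.
\item If all these vectors $D_j^{(k)}$ are zero, set $p=k$ and $t_{p+1}=\infty$, and stop.
\item Otherwise let $j=j_\star^{(k)}\in N_U^{(k)}$ satisfy $\ell_j^\circ(t_{k+1})=0$. Equivalently, $j$ maximizes $\ell_j^\circ(t_k)/\|D_j^{(k)}\|$. Set
\[
B_j=S_j\cap S_U^{(k)},\quad Y_j=\bigl\|y|_{B_j}\bigr\|,\quad
N_U^{(k+1)}=N_U^{(k)}\setminus\{j\},\quad S_U^{(k+1)}=S_U^{(k)}\setminus B_j .
\]
\end{enumerate}
For $0\le k\le p$ and $t\in[t_k,t_{k+1})$, output $\theta^\circ(t)=\theta^{(k)}$. In $\theta^{(k)}$, the neurons of $N_U^{(k)}$ are zero, and every other neuron $j$ has output weight $s_j\sqrt{Y_j}$ and hidden weight $Y_j^{-1/2}\sum_{i\in B_j}|y_i|x_i$.
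\end{algorithm}

Write $N_F^{(k)}=[m]\setminus N_U^{(k)}$ and $S_F^{(k)}=[n]\setminus S_U^{(k)}$ for the fitted neurons and samples. By construction, the blocks $B_j$ are disjoint, and
\begin{equation}\label{eq:blocks}
S_F^{(k)}=\bigcup_{j\in N_F^{(k)}}B_j=\bigcup_{j\in N_F^{(k)}}S_j .
\end{equation}
So no unfitted sample is available to a fitted neuron.

\section{Saddle-to-saddle dynamics}

The last assumption excludes degenerate races.

\begin{ass}\label{ass:generic}
The labels $y_i$ are non-zero, the sets $S_j$ are non-empty, and $j_\star^{(k)}$ is unique for every $k<p$.
\end{ass}

\citet{town} require in addition that the sets $S_j$ are distinct and cover $[n]$, and they show separately that all these conditions are typical under mild overparameterization. Theorem~\ref{thm:main} does not need the two extra conditions. Uniqueness of the winners implies, by induction on $k$, that $t_k<t_{k+1}$ and
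\begin{equation}\label{eq:negative}
\ell_j^\circ<0\ \text{ on }[0,t_{k+1})\qquad\text{for all }j\in N_U^{(k)} .
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:generic} hold, and let $K\subset\R_{\ge0}\setminus\{t_0,\dots,t_p\}$ be compact. Then $\flow\to\theta^\circ$ uniformly on $K$ as $\alpha\to0$. More precisely, there is $\delta>0$ such that, for all sufficiently small $\alpha$,
\[
\sup_{t\in K}\|\flow(t)-\theta^\circ(t)\|\le\alpha^\delta .
\]
\end{thm}

This contains Theorem~2 of \citet{town}, together with the polynomial rate stated at the end of their proof. The complete proof is in Appendix~\ref{app:main}.

\paragraph{Sketch of proof.}
We pass to a subsequence along which the exponents converge. A neuron is then polynomially small wherever its limiting exponent is negative. After a reduction to positive labels and output weights, three steps are repeated.
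\begin{itemize}
\item \underline{Fitted samples stay fitted.} Take the sum of all squared activations on the fitted samples, and subtract one logarithmic term per fitted neuron. In the derivative, the terms linear in the residual cancel to leading order. What is left is too small to matter on bounded intervals of accelerated time.
\item \underline{Slow growth.} On a plateau the residual is almost constant. For an unfitted neuron, let $v$ be the direction of its remaining labels. Then $a_j+\ip v{z_j}$ lies between $a_j$ and $2a_j$, and it grows at the predicted rate whichever way the neuron points.
\item \underline{Fitting a new block.} The winner is negligible on the old samples, by the first step. On its own block, the component orthogonal to the labels starts negligible and is damped. Its norm therefore solves a logistic equation, up to a negligible error.
\end{itemize}

\section{Implicit bias}

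\citet[Theorem~3]{town} bound the norm of the final point $\theta^{(p)}$ by a separate probabilistic study of Algorithm~\ref{alg}, which we do not revisit. Theorem~\ref{thm:main} reaches $\theta^{(p)}$ by letting $\alpha\to0$ at a fixed accelerated time. The next statement, proved in Appendix~\ref{app:cor}, shows that one may also train to convergence first.

\begin{cor}\label{cor}
Let Assumptions~\ref{ass:data}--\ref{ass:generic} hold, and suppose that $\bigcup_jS_j=[n]$. Then the bound of Theorem~\ref{thm:main} also holds for $K=[\kappa,\infty)$, for any $\kappa>t_p$. For small $\alpha$, the flow converges as $t\to\infty$ to an interpolator $\theta_\infty^\alpha$, and $\theta_\infty^\alpha\to\theta^{(p)}$ as $\alpha\to0$.
\end{cor}

\section{Conclusion}

The interaction between successive jumps is controlled by a single inequality on the fitted samples. Once it is available, the saddle-to-saddle limit follows from a linear and a logistic equation. Like the original theorem, our result excludes ties between neurons and requires exact orthogonality. It would be interesting to know whether a similar Lyapunov function exists for weakly correlated inputs.

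\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The exponents $\ell_j^\alpha$ are uniformly Lipschitz and start at $-1$. By the Arzel\`a--Ascoli theorem, every sequence $\alpha\to0$ has a subsequence along which each $\ell_j^\alpha$ converges, locally uniformly on $[0,\infty)$, to a continuous function $\ell_j$. We work along such a subsequence until the last paragraph of the proof.

Call a quantity \emph{negligible} on a set of times if, on each compact subset, its norm is at most $\alpha^\delta$ for some $\delta>0$ and all small $\alpha$. Write $f\approx g$ if $f-g$ is negligible. Negligibility is preserved by finite sums, positive powers, integration over compact intervals, and multiplication by factors of size at most $\alpha^{-o(1)}$, such as $\lambda$. By \eqref{eq:bal}, we always have $|a_j|\approx\|z_j\|$, and both are negligible wherever $\ell_j<0$.

For $j\in N_F^{(p)}$, let $v_j\in\R^n$ be the unit vector with entries $|y_i|/Y_j$ on $B_j$ and zero elsewhere. The predicted activations of this neuron are $z_j^\circ=\sqrt{Y_j}\,v_j$. Let $2\rho$ be the smallest positive entry among the vectors $z_j^\circ$. We measure the error at stage $k$ by
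\[
\Delta_k^2=\sum_{j\in N_F^{(k)}}\|z_j-z_j^\circ\|^2+\sum_{j\in N_U^{(k)}}\bigl\|z_j|_{S_F^{(k)}}\bigr\|^2 .
\]

\begin{hyp}
\emph{(a)} $\ell_j=\ell_j^\circ$ on $[0,t_k]$ for every $j\in N_U^{(k)}$. \emph{(b)} $\Delta_k$ is negligible on $(t_k,\infty)$.
\end{hyp}

Part (b) covers all later jump times. The hypothesis $H_0$ holds because $\ell_j(0)=-1$ and $\Delta_0=0$.

\subsection{Separation of signs}

\begin{lem}\label{lem:sign}
There is a constant $T$ such that, for small $\alpha$, we have $z_{ij}(T/\lambda)>0$ if and only if $i\in S_j$.
\end{lem}

\begin{proof}
Let $\mu=\frac12\min_i|y_i|$, $c=\min\{u_j^\top x_i:j\in[m],\,i\in S_j\}$ and $T=1/(c\mu)$. On $[0,T/\lambda]$ we have $\|z_j\|\le|a_j|\le\alpha e^{RT}$, so $\sgn(y_i)r_i\ge\mu$ for small $\alpha$. By \eqref{eq:flow}, $z_{ij}$ increases on this interval if $i\in S_j$. As $S_j\ne\emptyset$, it follows that $|a_j|\ge c\alpha$ there. If $i\notin S_j$ and $z_{ij}(0)>0$, then $s_jy_i<0$, so $\dot z_{ij}\le-\lambda c\mu\alpha$ until $z_{ij}$ vanishes. Since $z_{ij}(0)\le\alpha$, this happens by time $T/\lambda$.
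\end{proof}

From time $T/\lambda$ on, $z_j$ is supported in $S_j$. Replacing $(a_j,y_i,r_i)$ by $(|a_j|,|y_i|,\sgn(y_i)r_i)$ therefore preserves both \eqref{eq:flow} and the identity $r=y-\sum_ja_jz_j$. We make this replacement, and use the equations only for $t\ge T/\lambda$. For small $\alpha$, this range contains any given compact subset of $(0,\infty)$. So \emph{all $a_j$ and $y_i$ are now positive}. The weights are bounded uniformly in $\alpha$ and $t$, by \eqref{eq:bal} and
\[
\|z_j\|^2\le\|a_jz_j\|\le\|y-r\|\le2R .
\]

\begin{lem}\label{lem:active}
Let $i\in S_j$ and $t>0$. Suppose that $\ell_{j'}<0$ on $[0,t]$ for every $j'\ne j$ with $i\in S_{j'}$. Then $z_{ij}>0$ on $[T/\lambda,t]$ for small $\alpha$.
\end{lem}

\begin{proof}
The other neurons contribute less than $y_i$ to the prediction at $x_i$, so $r_i\ge-a_jz_{ij}$. Thus $\dot z_{ij}\ge-\lambda a_j^2z_{ij}$, and $z_{ij}$ cannot reach zero from its positive value at time $T/\lambda$.
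\end{proof}

\subsection{Fitted samples stay fitted}

\begin{lem}\label{lem:lock}
If $\Delta_k$ is negligible at a single time $\kappa>0$, then it is negligible on $[\kappa,\infty)$.
\end{lem}

\begin{proof}
Write $J=N_F^{(k)}$ and $F=S_F^{(k)}$. For $j\in J$, put $b_j=\ip{v_j}{z_j}$, so that
\begin{equation}\label{eq:pyth}
\|z_j-z_j^\circ\|^2=\bigl(b_j-\sqrt{Y_j}\bigr)^2+\bigl(\|z_j\|^2-b_j^2\bigr),
\end{equation}
with both terms non-negative. We work from time $\kappa$ for as long as $\Delta_k\le\rho$. Then $z_{ij}\ge z_{ij}^\circ/2>0$ for $j\in J$ and $i\in B_j$, and so $a_j\ge b_j\ge\sqrt{Y_j}/2$. With $\varphi(x)=x-1-\log x$, define
\begin{align*}
\Phi&=\Delta_k^2+2\sum_{j\in J}Y_j\,\varphi\bigl(b_j/\sqrt{Y_j}\bigr)\\
&=\sum_{j\in[m]}\sum_{i\in F}z_{ij}^2-2\sum_{j\in J}Y_j\log b_j+\text{constant}.
\end{align*}
The second expression follows from \eqref{eq:pyth}, since $z_j$ is supported in $F$ for $j\in J$ by \eqref{eq:blocks}. For $x\ge1/2$ we have $0\le\varphi(x)\le(x-1)^2/x\le2(x-1)^2$. Hence
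\[
\Delta_k^2\le\Phi\le5\Delta_k^2 .
\]

We differentiate the second expression. By \eqref{eq:flow},
\[
\frac d{dt}\sum_{j\in[m]}z_{ij}^2=2\lambda r_i(y_i-r_i),
\qquad
Y_j\dot b_j=\lambda a_j\sum_{i\in B_j}y_ir_i\quad(j\in J).
\]
The blocks $B_j$, $j\in J$, partition $F$. Setting $e_j=a_j/b_j-1$ and completing the square gives
\[
\dot\Phi=-2\lambda\sum_{j\in J}\sum_{i\in B_j}\bigl(r_i^2+e_jy_ir_i\bigr)\le\frac\lambda2\sum_{j\in J}Y_j^2e_j^2 .
\]
By \eqref{eq:bal} and \eqref{eq:pyth}, the error $e_j$ is itself of second order:
\[
0\le e_j=\frac{a_j^2-b_j^2}{b_j(a_j+b_j)}\le\frac{2(\alpha^2+\Delta_k^2)}{Y_j}.
\]
Therefore $G=\Phi+\alpha^2$ satisfies
\begin{equation}\label{eq:key}
\dot G\le2m\lambda\,G^2 .
\end{equation}

Fix $\kappa'>\kappa$. The value $G(\kappa)$ is negligible. For small $\alpha$ and $t\le\kappa'$, integrating \eqref{eq:key} thus gives
\[
\frac1{G(t)}\ge\frac1{G(\kappa)}-2m\lambda(\kappa'-\kappa)\ge\frac1{2G(\kappa)},
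\]
and so $\Delta_k(t)^2\le2G(\kappa)<\rho^2$. By continuity, $\Delta_k$ never reaches $\rho$ on $[\kappa,\kappa']$, and this bound holds on the whole interval.
\end{proof}

\subsection{Slow growth}

\begin{lem}\label{lem:slow}
Assume $H_k$, with $k\le p$. Then $\flow\approx\theta^{(k)}$ on $(t_k,t_{k+1})$, and $\ell_j=\ell_j^\circ$ on $[0,t_{k+1})$ for every $j\in N_U^{(k)}$.
\end{lem}

\begin{proof}
Let $t^*$ be the first time at which some $\ell_j$ with $j\in N_U^{(k)}$ vanishes, or $\infty$ if there is none. By $H_k$(a) and \eqref{eq:negative}, $t^*>t_k$. On $(t_k,t^*)$ the unfitted neurons are negligible. By $H_k$(b), the fitted ones satisfy $z_j\approx z_j^\circ$. With \eqref{eq:bal}, this gives
\[
\flow\approx\theta^{(k)}\quad\text{and}\quad r\approx y|_{S_U^{(k)}}\qquad\text{on }(t_k,t^*).
\]

Fix $j\in N_U^{(k)}$. Write $y|_{S_j\cap S_U^{(k)}}=Yv$, where $Y=n\|D_j^{(k)}\|$ and $v$ is a unit vector, or $v=0$ if $Y=0$. Then $r|_{S_j}\approx Yv$. As $v$ and $z_j$ have non-negative entries,
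\[
q:=a_j+\ip v{z_j}\in[a_j,2a_j].
\]
By \eqref{eq:blocks} and Lemma~\ref{lem:active}, neuron $j$ is active on the support of $v$. Hence, uniformly on compact subsets of $(t_k,t^*)$,
\[
\dot q=\lambda\ip r{z_j+a_jv}
=\lambda\bigl(Y\ip v{z_j}+Ya_j+o(1)\,a_j\bigr)
=\lambda\bigl(Y+o(1)\bigr)q .
\]
Since $\log q/\log(1/\alpha)\to\ell_j$, the function $\ell_j$ is affine on $(t_k,t^*)$ with slope $Y/n=\|D_j^{(k)}\|$. So these exponents have the same values at $t_k$ and the same slopes as in Algorithm~\ref{alg}. By continuity, their first zero is $t^*=t_{k+1}$.
\end{proof}

\subsection{Fitting a new block}

\begin{lem}\label{lem:jump}
Assume $H_k$, with $k<p$. Then $\Delta_{k+1}$ is negligible on $(t_{k+1},t^+]$ for some $t^+>t_{k+1}$.
\end{lem}

\begin{proof}
Let $j=j_\star^{(k)}$, and abbreviate $a_j,B_j,Y_j,v_j$ to $a,B,Y,v$. By Lemma~\ref{lem:slow} and continuity, $\ell_j(t_{k+1})=0$. Since the winner is unique, there is also $t^+>t_{k+1}$ such that $\ell_{j'}<0$ on $[0,t^+]$ for all $j'\in N_U^{(k+1)}$. Fix $t^-\in(t_k,t_{k+1})$ and work on $[t^-,t^+]$.

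Put $\zeta=z_j|_B$. The neurons of $N_F^{(k)}$ vanish on $B$ and those of $N_U^{(k+1)}$ are negligible, so $r|_B\approx Yv-a\zeta$. By Lemma~\ref{lem:active}, $\dot\zeta=\lambda a\,r|_B$. The component $\zeta^\perp=\zeta-\ip v\zeta v$ therefore satisfies
\[
\dot\zeta^\perp\approx-\lambda a^2\zeta^\perp .
\]
It is negligible at $t^-$, because $\ell_j(t^-)<0$. By variation of constants, it is negligible on all of $[t^-,t^+]$. Moreover $z_j\approx\zeta$ by $H_k$(b), since $S_j\setminus B\subseteq S_F^{(k)}$. Thus $z_j\approx\ip v\zeta v$ with $\ip v\zeta\ge0$, and comparing norms gives $z_j\approx av$. Substituting this into $\dot a=\lambda\ip r{z_j}$, we obtain
\begin{equation}\label{eq:logistic}
\dot a\approx\lambda a(Y-a^2)\qquad\text{on }[t^-,t^+].
\end{equation}

We solve this equation from time $t_{k+1}$. As $\ell_j(t_{k+1})=0$, the level $\underline a=\min\{a(t_{k+1}),\sqrt{Y/2}\}$ equals $\alpha^{o(1)}$. At this level the right side of \eqref{eq:logistic} is at least $\lambda\underline aY/2$, which exceeds the negligible error. The function $a$ is continuously differentiable by \eqref{eq:flow}, so $a\ge\underline a$ on $[t_{k+1},t^+]$.

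We may therefore divide \eqref{eq:logistic} by $a^3$ on this interval. For $f=Y/a^2-1$, the result is $\dot f\approx-2\lambda Yf$, whence
\[
f(t)\approx f(t_{k+1})\,\alpha^{2Y(t-t_{k+1})/n}.
\]
Since $|f(t_{k+1})|\le\alpha^{-o(1)}$, the function $f$ is negligible on $(t_{k+1},t^+]$. On that interval $a\approx\sqrt Y$, and so $\zeta\approx z_j^\circ$. Every term on the right of
\[
\Delta_{k+1}^2=\Delta_k^2+\|\zeta-z_j^\circ\|^2+\sum_{j'\in N_U^{(k+1)}}\bigl\|z_{j'}|_B\bigr\|^2
\]
is now negligible there.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $H_k$ holds with $k<p$. Lemma~\ref{lem:slow} and continuity give $H_{k+1}$(a). By Lemma~\ref{lem:jump}, we can apply Lemma~\ref{lem:lock} to $\Delta_{k+1}$ at times $\kappa>t_{k+1}$ arbitrarily close to $t_{k+1}$, which gives $H_{k+1}$(b). Hence $H_0,\dots,H_p$ all hold. Lemma~\ref{lem:slow} now shows that $\flow-\theta^\circ$ is negligible on each interval $(t_k,t_{k+1})$, and so on $K$.

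Finally, if the theorem failed for $K$, there would be a sequence $\alpha_\nu\to0$ with
\[
\sup_K\|\widetilde\theta^{\alpha_\nu}-\theta^\circ\|>\alpha_\nu^{1/\nu}\qquad(\nu=1,2,\dots).
\]
We have shown that, along a subsequence, the left side is eventually at most $\alpha_\nu^\delta$ for a fixed $\delta>0$. This is a contradiction.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

This is the standard path-length argument under a local Polyak--\L{}ojasiewicz inequality \citep[see, e.g.,][]{chatterjee}. We return to the original signs.

The set $S_U^{(p)}$ meets no $S_j$, so it is empty and $\theta^{(p)}$ interpolates. By Theorem~\ref{thm:main}, both $\|\flow(\kappa)-\theta^{(p)}\|$ and $\|r(\kappa)\|$ are $O(\alpha^\delta)$ for some $\delta>0$. While $\|\flow-\theta^{(p)}\|\le\rho$, each sample $i$ lies in a block $B_j$ with $|a_j|\ge z_{ij}\ge\rho$. Then \eqref{eq:flow} gives $\|d\flow/dt\|\ge\lambda\rho\|r\|$, and \eqref{eq:energy} gives
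\[
\frac d{dt}\|r\|\le-\rho\,\Bigl\|\frac{d\flow}{dt}\Bigr\|\le-\lambda\rho^2\|r\|
\]
as long as $r\ne0$. If $r$ vanishes, the flow stops. The path from time $\kappa$ until it leaves this ball thus has length at most $\|r(\kappa)\|/\rho=O(\alpha^\delta)$. For small $\alpha$, it therefore never leaves the ball, stays within $O(\alpha^\delta)$ of $\theta^{(p)}$, and converges. Its residual decays exponentially, so the limit interpolates. Decreasing $\delta$ absorbs the constants. \qed

\end{document}
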